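\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\m}{\mathrm{m}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bfseries Separation of Measure\\ and the Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the separation of measure theorem of Santoro, Waghmare and Panaretos: two non-atomic probability measures on a locally compact Polish space differ if and only if their Gaussian embeddings under a bounded universal kernel are mutually singular. The original proofs combine the Feldman--H\'ajek theorem with an analysis of multiplication operators. Ours uses neither. It rests on the fact that a strict inequality between two finite Gram matrices survives a small perturbation, and on the weak law of large numbers for $\chi^2$ variables. The argument constructs a separating event, and requires only one of the two measures to be non-atomic.
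\end{abstract}

\section{Introduction}

Deciding whether two samples come from the same distribution is a classical task of statistics. On general domains, a standard approach is to represent each distribution in a reproducing kernel Hilbert space (RKHS) and to compare the representations. The maximum mean discrepancy \cite{gretton}, for instance, compares first moments in the RKHS. Santoro, Waghmare \& Panaretos \cite{SWP} discovered that second moments give a much sharper contrast. If the kernel covariance operators of two distinct non-atomic distributions are used as the covariances of two Gaussian measures, then these Gaussians are mutually singular, however close the distributions may be. They named this the \emph{separation of measure phenomenon}, and Santoro \& Panaretos \cite{SP} went on to build likelihood ratio tests on it.

The two proofs known to us are both in \cite[Section 7]{SWP}. Each begins with the Feldman--H\'ajek theorem \cite{feldman,hajek}, by which two Gaussians that are not singular must be equivalent, with covariances related by a Hilbert--Schmidt perturbation. Each then relates that perturbation to a multiplication operator, which on a non-atomic space is compact only when it vanishes. The first proof makes this connection through a polar decomposition and partial isometries. The second, for continuous kernels, uses an eigenfunction expansion and the restriction theorem for RKHSs.

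Our purpose is to show that none of this machinery is needed. We prove the theorem in full by a finite-dimensional argument that takes half a page and no auxiliary lemmas (Theorem~\ref{thm:main}). The version with means follows by symmetrization (Corollary~\ref{cor:main}). The same argument also covers measures with atoms, provided that their non-atomic parts differ (Proposition~\ref{prop:atoms}).

\section{High-Level Overview of the Argument}

If $\bbP\neq\bbQ$, there is a region where $\bbP$ exceeds $\bbQ$ by a fixed factor. Cut it into $n$ pieces of positive mass. The normalized indicators of the pieces have Gram matrices $\bG_\bbP$ in $L^2(\bbP)$ and $\bG_\bbQ$ in $L^2(\bbQ)$ satisfying
\[
\bG_\bbP\succ(1+\delta)\bI_n,\qquad \bG_\bbQ\prec(1-\delta)\bI_n,
\]
with a gap $\delta>0$ that does not depend on $n$. Indicators generally lie outside the RKHS. But the inequalities are strict and involve finitely many functions, so they also hold for nearby functions inside it. For those, the Gram matrices are the covariance matrices of $n$ linear functionals under the two Gaussian embeddings. When $n$ is large, the mean square of these functionals is therefore very likely to be above $1$ under one embedding and below $1$ under the other.

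Two of these ideas are borrowed. The use of densities with respect to $(\bbP+\bbQ)/2$, and of normalized indicators of pieces of a level set, comes from \cite{SWP}, where the indicators witness the non-compactness of a multiplication operator \cite[Lemma 7.2]{SWP}. Telling Gaussian laws apart by a sum of squares is classical. It underlies the quadratic variation theorems of L\'evy \cite{levy} and Baxter \cite{baxter}, and finite-dimensional marginals are the usual route to the Gaussian dichotomy itself \cite{hajek,RV,shepp}. What we add is the observation that a strict matrix inequality joins the two ideas directly.

\section{Background and Preliminaries}

We fix notation and recall the textbook facts that will be used. Throughout, $\cX$ is a locally compact Polish space and all measures are Borel. For symmetric matrices, $\mathbf A\succ\mathbf B$ means that $\mathbf A-\mathbf B$ is positive definite.

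\subsection*{Measures}
Two measures $\mu,\nu$ are \emph{mutually singular}, written $\mu\perp\nu$, if $\mu(E^c)=\nu(E)=0$ for some measurable $E$. They are \emph{equivalent} if they have the same null sets. A finite measure is \emph{non-atomic} if every set of positive measure splits into two sets of positive measure, and hence into any finite number of them. On a Polish space this is the same as having no point masses.

\subsection*{Reproducing Kernel Hilbert Spaces}
Let $k$ be a bounded positive semidefinite kernel on $\cX$ with RKHS $\cH$, so that $f(x)=\langle f,k_x\rangle_\cH$ for $f\in\cH$, where $k_x=k(x,\cdot)$. The kernel is \emph{$C_0(\cX)$-universal} if $\cH$ is a uniformly dense subspace of $C_0(\cX)$. In that case, for every probability measure $\Gamma$ on $\cX$,
\begin{equation}\label{eq:dense}
\cH\ \text{is dense in}\ L^2(\Gamma).
\end{equation}
Indeed, the compactly supported continuous functions are dense in $L^2(\Gamma)$ \cite[Theorem 7.8 and Proposition 7.9]{folland}, and the uniform norm dominates the $L^2(\Gamma)$ norm. Also $\cH$ is separable, since a function in $\cH$ orthogonal to $k_x$ for a countable dense set of points $x$ vanishes by continuity.

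The \emph{mean embedding} $\m_\bbP\in\cH$ and the \emph{covariance embedding} $\bS_\bbP:\cH\to\cH$ of a finite measure $\bbP$ are defined by
\[
\langle \m_\bbP,f\rangle_\cH=\int f\,d\bbP,\qquad
\langle f,\bS_\bbP\, g\rangle_\cH=\int fg\,d\bbP,\qquad f,g\in\cH.
\]

\subsection*{Gaussian Embeddings}
The operator $\bS_\bbP$ is positive semidefinite with finite trace $\int k(x,x)\,d\bbP(x)$. It is therefore the covariance of a centered Gaussian measure $\cN_\bbP:=\cN(0,\bS_\bbP)$ on $\cH$. Given $f=(f_1,\dots,f_n)\in L^2(\bbP)^n$, write
\[
\bG_\bbP(f):=\Big(\int f_if_j\,d\bbP\Big)_{i,j=1}^n
\]
for its Gram matrix. When $f\in\cH^n$ and $h\sim\cN_\bbP$, the vector $(\langle h,f_i\rangle_\cH)_{i=1}^n$ is by definition centered Gaussian with covariance matrix $\bG_\bbP(f)$. It thus has the law of $\bG_\bbP(f)^{1/2}Z$, where $Z$ is a standard Gaussian vector in $\bbR^n$, and so
\begin{equation}\label{eq:law}
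\sum_{i=1}^n\langle h,f_i\rangle_\cH^2\ \overset{d}{=}\ Z^\top\bG_\bbP(f)\,Z .
\end{equation}

\section{Singularity by a Sum of Squares: The Separation Theorem}

When both measures are non-atomic, the following statement is \cite[Theorem 4.1]{SWP}. The uncountability of $\cX$ assumed there is automatic, since $\cX$ carries a non-atomic probability measure.

\begin{theorem}\label{thm:main}
Let $k$ be a bounded $C_0(\cX)$-universal kernel on a locally compact Polish space $\cX$. For Borel probability measures $\bbP,\bbQ$ on $\cX$, at least one of which is non-atomic,
\[
\bbP\neq\bbQ\quad\iff\quad \cN(0,\bS_\bbP)\perp\cN(0,\bS_\bbQ).
\]
\end{theorem}

Translating two singular centered Gaussians cannot make them overlap. This is known \cite{RV,shepp}, but we include a short proof, so that the uncentered statement \cite[Corollary 4.2]{SWP} is also obtained without the dichotomy.

\begin{corollary}\label{cor:main}
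Under the hypotheses of Theorem~\ref{thm:main},
\[
\bbP\neq\bbQ\quad\iff\quad \cN(\m_\bbP,\bS_\bbP)\perp\cN(\m_\bbQ,\bS_\bbQ).
\]
\end{corollary}

The proofs are in Section~\ref{sec:proofs}. That of Theorem~\ref{thm:main} uses nothing about the kernel beyond \eqref{eq:dense}, and nothing about Gaussian measures on $\cH$ beyond \eqref{eq:law}.

\section{The Roles of Diffuse Mass vs Atoms}

Non-atomicity serves only to cut a region where the measures differ into many pieces, so atoms elsewhere do no harm. To make this precise, let $\bbP_0$ denote the non-atomic part of $\bbP$, obtained by deleting its point masses, and define $\bbQ_0$ likewise.

\begin{proposition}\label{prop:atoms}
Let $\cX$ and $k$ be as in Theorem~\ref{thm:main}, and let $\bbP,\bbQ$ be any Borel probability measures on $\cX$.
\begin{itemize}
\item[(i)] If $\bbP_0\neq\bbQ_0$, then $\cN_\bbP\perp\cN_\bbQ$.
\item[(ii)] If $\bbP_0=\bbQ_0$, and $\bbP$ and $\bbQ$ have the same finite set of atoms, then $\cN_\bbP$ and $\cN_\bbQ$ are equivalent.
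\end{itemize}
\end{proposition}

By part (ii), reweighting finitely many atoms produces no separation. In particular, non-atomicity cannot be dropped altogether from Theorem~\ref{thm:main}.

\section{Discussion}

The Feldman--H\'ajek theorem decides every pair of Gaussians, including delicate pairs whose variance ratios tend to $1$ at a borderline rate. Kernel embeddings of distinct non-atomic measures are far from that borderline: their variance ratios stay away from $1$ on subspaces of every finite dimension. This is why the law of large numbers suffices. Since no operator is inverted or diagonalized, the null spaces of $\bS_\bbP,\bS_\bbQ$ and the supports of $\bbP,\bbQ$ need no attention. The topology of $\cX$ is also incidental. The proof of Theorem~\ref{thm:main} applies on any measurable space, for any bounded measurable kernel whose RKHS is separable and dense in $L^2(\bbP+\bbQ)$.

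A closely related result concerns white noise $W$ with control measure $\bbP$. Alpay, Jorgensen \& Levanony \cite[Section 3.2]{AJL} recover $\bbP(A)$ as the quadratic variation of $W$ along partitions of $A$ whose cells have vanishing mass. The process $(\langle h,f\rangle_\cH)_{f\in\cH}$ under $\cN_\bbP$ has the law of such a noise tested against $\cH$, so quadratic variation offers another route to the theorem. That route calls for extending the process to indicators, by a limit valid under both embeddings at once, and for constructing partitions that are fine for both measures. Our proof needs neither step, since its statistics are continuous functions on $\cH$ and its pieces may have any positive masses.

The separating events below are built from $\bbP$ and $\bbQ$, and concern a draw from a Gaussian embedding. They are not themselves a two-sample test. For procedures based on data, see \cite{SP}.

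\section{Proofs of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\bbP=\bbQ$, the embeddings coincide and so are not singular. Suppose that $\bbP\neq\bbQ$ and, by symmetry, that $\bbP$ is non-atomic.

\smallskip\noindent\textbf{Step 1.}
Let $\Gamma=(\bbP+\bbQ)/2$, and let $p$ and $q=2-p$ be the densities of $\bbP$ and $\bbQ$ with respect to $\Gamma$. Since $p$ has $\Gamma$-mean $1$ and is not almost everywhere equal to $1$, there is $\delta\in(0,1)$ such that
\[
A:=\{p>1+\delta\}=\{q<1-\delta\}
\]
has positive measure under $\Gamma$, and hence under $\bbP$. Given $n\geq1$, split $A$ into sets $A_1,\dots,A_n$ of positive $\bbP$-measure. The functions $f_i=\mathbf 1_{A_i}/\sqrt{\Gamma(A_i)}$ satisfy
\begin{equation}\label{eq:gap}
\bG_\bbP(f)\succ(1+\delta)\bI_n,\qquad \bG_\bbQ(f)\prec(1-\delta)\bI_n,
\end{equation}
because the two matrices are diagonal, with entries the $\Gamma$-averages of $p$ and of $q$ over the sets $A_i$.

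\smallskip\noindent\textbf{Step 2.}
As $\bbP,\bbQ\leq2\Gamma$, both Gram matrices depend continuously on $f\in L^2(\Gamma)^n$. The strict inequalities \eqref{eq:gap} therefore define an open subset of $L^2(\Gamma)^n$, which is non-empty by Step 1. By \eqref{eq:dense}, it contains some $f\in\cH^n$.

\smallskip\noindent\textbf{Step 3.}
With this $f$, let $E_n:=\{h\in\cH:\sum_{i=1}^n\langle h,f_i\rangle_\cH^2>n\}$. By \eqref{eq:law} and \eqref{eq:gap}, writing $\chi_n^2=Z_1^2+\dots+Z_n^2$,
\[
\cN_\bbP(E_n^c)+\cN_\bbQ(E_n)\ \leq\ \Pr\big\{(1+\delta)\chi_n^2\leq n\big\}+\Pr\big\{(1-\delta)\chi_n^2>n\big\}.
\]
The right-hand side tends to $0$, since $\delta$ is fixed and $\chi_n^2/n\to1$ in probability. Pass to a subsequence along which it is summable, and let $E=\limsup E_n$ along that subsequence. The Borel--Cantelli lemma gives $\cN_\bbP(E^c)=\cN_\bbQ(E)=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
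Write $\mu=\cN(\m_\bbP,\bS_\bbP)$ and $\nu=\cN(\m_\bbQ,\bS_\bbQ)$. If $\bbP=\bbQ$, then $\mu=\nu$. Otherwise, Theorem~\ref{thm:main} provides a Borel set $E$ with $\cN_\bbP(E^c)=\cN_\bbQ(E)=0$. The map $(h,h')\mapsto(h-h')/\sqrt2$ sends $\mu\otimes\mu$ to $\cN_\bbP$ and $\nu\otimes\nu$ to $\cN_\bbQ$. Let $F$ be the preimage of $E$ under this map. Let $a,b$ be the densities of $\mu,\nu$ with respect to $\mu+\nu$, and let $\rho$ be the measure with density $\min(a,b)$. Since $\rho\leq\mu$ and $\rho\leq\nu$,
\[
\rho(\cH)^2=(\rho\otimes\rho)(F^c)+(\rho\otimes\rho)(F)\leq(\mu\otimes\mu)(F^c)+(\nu\otimes\nu)(F)=0 .
\]
Hence $\min(a,b)=0$ almost everywhere, and the set $\{a>0\}$ separates $\mu$ from $\nu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:atoms}]
Let $\Gamma,p,q$ be as in Step 1, and let $D$ be the countable set of points of positive $\Gamma$-mass. Then $\bbP_0$ and $\bbQ_0$ are the restrictions of $\bbP$ and $\bbQ$ to $\cX\setminus D$.

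(i) Since $\bbP_0\neq\bbQ_0$, we have $p\neq1$ on a subset of $\cX\setminus D$ of positive $\Gamma$-measure. After exchanging $\bbP$ and $\bbQ$ if necessary, there is thus $\delta\in(0,1)$ for which $A:=\{p>1+\delta\}\setminus D$ has positive $\bbP$-measure. As $\bbP$ is non-atomic on $A$, the proof of Theorem~\ref{thm:main} applies unchanged with this set.

(ii) Here $D$ is finite, and $\bbP\{x\},\bbQ\{x\}>0$ for all $x\in D$. Comparing covariances shows that $\cN_\bbP$ is the image of the product measure
\[
\cN(0,\bS_{\bbP_0})\otimes\bigotimes_{x\in D}\cN(0,\bbP\{x\})\qquad\text{on }\cH\times\bbR^D
\]
under $(h,z)\mapsto h+\sum_{x\in D}z_xk_x$. The same holds for $\bbQ$, with the same map. The two product measures share their first factor, and their finitely many other factors are non-degenerate Gaussians on $\bbR$. They are therefore equivalent, and so are their images.
\end{proof}

\end{document}
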